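\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{thmtools,thm-restate}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem,style=definition]{definition}
\declaretheorem[sibling=theorem,style=definition]{example}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\naf}{\mathit{not}\,}
\newcommand{\flt}{\mathsf{flt}}
\newcommand{\proj}{\mathsf{proj}}
\newcommand{\rep}{\mathsf{rep}}
\newcommand{\sm}{\mathsf{sm}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\reach}{\rightsquigarrow}
\newcommand{\tuple}[1]{\langle #1\rangle}

\title{One Equation per Fact: A Short Correctness Proof\\ of Static Filtering for Normal Logic Programs}
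\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Static filtering} moves filter conditions through the rules of a logic program so that fewer facts are derived. Hanisch and Kr\"otzsch proved that it is correct for finite normal programs over possibly infinite databases: for every admissible rewriting, deleting the facts that violate the computed filters is a bijection from the original stable models to those of the rewriting. We give a short, self-contained proof of this theorem in its full generality. Stable models are known to be the solutions of a system of equations, one for each fact. The equations for facts that pass the filters turn out to be those of the rewriting, and the other equations form a recursive definition. The proof also shows that the special initialisation of filters for negated atoms is needed only where negation is recursive, which can give strictly tighter filters.
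\end{abstract}

\section{Introduction}

A logic program often derives many facts that have no bearing on its output. \emph{Static filtering}, due to Kifer and Lozinskii \cite{KL90}, avoids some of this work by propagating conditions from rule heads to rule bodies before the data is read. Hanisch and Kr\"otzsch \cite{HK26} have generalised the method to arbitrary filter predicates and to negation under the stable model semantics \cite{GL88}, the basis of answer set programming.

\begin{example}\label{ex_run}
The following program switches each vertex of a graph on or off. It outputs the vertices that cannot be reached from $\mathtt{a}$ by a nonempty path that enters only vertices that are on.
\begin{align}
\mathit{on}(x) &\leftarrow v(x)\wedge\naf\mathit{off}(x) \label{r_on}\\
\mathit{off}(x) &\leftarrow v(x)\wedge\naf\mathit{on}(x) \label{r_off}\\
r(x,y) &\leftarrow e(x,y)\wedge\mathit{on}(y) \label{r_base}\\
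r(x,z) &\leftarrow r(x,y)\wedge e(y,z)\wedge\mathit{on}(z) \label{r_step}\\
\mathit{cut}(x,y) &\leftarrow v(x)\wedge v(y)\wedge\naf r(x,y) \label{r_cut}\\
\mathit{out}(y) &\leftarrow \mathit{cut}(x,y)\wedge x\doteq\mathtt{a} \label{r_out}
\end{align}
Static filtering moves the condition $x\doteq\mathtt{a}$ from rule \eqref{r_out} to rule \eqref{r_cut}. It does not restrict rules \eqref{r_on} and \eqref{r_off}, since the choices made there distinguish stable models even where they do not affect the output.
\end{example}

The main correctness result of Hanisch and Kr\"otzsch \cite[Theorem~22]{HK26} states that the stable models of a normal program and of any admissible rewriting correspond one to one. It contains their correctness theorem for Datalog as a special case. Their proof uses five lemmas and treats well-definedness, surjectivity and injectivity of the correspondence separately. Much of it is spent on checking that some set of facts is closed under a reduct and minimal with this property.

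Can these checks be avoided? They can, if stable models are described by proof trees. A set $\cA$ is stable exactly if it satisfies one equation for each fact: the fact is in $\cA$ iff it has a proof tree that negates no member of $\cA$ \cite{MNR90,MR09}. We show that the equations for facts that pass the filters are those of the rewritten program, and that the remaining equations define the remaining facts by recursion. A recursive definition has exactly one solution, and this gives the bijection.

After fixing notation (Section~\ref{sec_prelims}), we recall the algorithm and state the theorem (Section~\ref{sec_sf}). We then present the three lemmas of the new proof (Section~\ref{sec_trees}), derive a tighter variant of the algorithm (Section~\ref{sec_tight}), and compare with earlier work (Section~\ref{sec_related}). Complete proofs are in the appendix. They do not rely on any result from the literature.

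\section{Preliminaries}\label{sec_prelims}

We work in the setting of \cite{HK26}, with slightly lighter notation. An \emph{atom} is a predicate applied to a list of variables and constants, and a \emph{fact} is an atom without variables. We write $\alpha,\beta,\gamma$ for facts, and $\sigma$ for mappings from variables to constants. Some predicates are designated as \emph{filter predicates}, and some as \emph{output predicates}.

\paragraph*{Rules and programs}
A \emph{filter expression} is built from $\top$, $\bot$ and atoms with filter predicates, using $\wedge$ and $\vee$. A (normal) \emph{rule} has the form
\begin{equation}\label{eq_rule}
h(\vec{x})\leftarrow B\wedge\naf B^-\wedge G,
\end{equation}
where $G$ is a filter expression, $B$ and $B^-$ are finite sets of atoms, and $\naf B^-$ negates each atom of $B^-$. Filter predicates occur only in $G$. The arguments of each non-filter atom are distinct variables, since constants and repetitions can be expressed by equality filters such as $x\doteq\mathtt{a}$. We need no safety condition. A \emph{program} is a finite set of rules.

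We fix a program $P$. Its head predicates are \emph{IDB}, and all other predicates are \emph{EDB}. We also fix a \emph{database} $\cD$, which is a possibly infinite set of EDB facts. A variable-free filter expression \emph{holds} if it is true in $\cD$. We write $G\models G'$ if, for every $\sigma$ such that $G\sigma$ holds, $G'\sigma$ holds as well.

\paragraph*{Stable models}
Let $Q$ be a program and $\cA$ a set of facts. A set of facts $\cM$ is \emph{closed under the reduct} $Q^{\cA}$ if, for each rule \eqref{eq_rule} of $Q$ and each $\sigma$,
\[
\text{if $B\sigma\subseteq\cM$, $B^-\sigma\cap\cA=\emptyset$ and $G\sigma$ holds, then $h(\vec{x})\sigma\in\cM$.}
\]
Filters can be evaluated in $\cD$ here because no rule derives filter facts. The set $\cA$ is a \emph{stable model} if it is the least superset of $\cD$ that is closed under $Q^{\cA}$. The set of stable models is denoted by $\sm(Q,\cD)$. If $Q$ has no negation, its least model is its only stable model.

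\paragraph*{Dependencies}
The \emph{dependency graph} of $P$ has the predicates as vertices. For each rule \eqref{eq_rule} of $P$, it has a positive edge $b\to h$ if $b$ occurs in $B$, and a negative edge $b\to h$ if $b$ occurs in $B^-$. We write $p\reach q$ if there is a possibly empty path from $p$ to $q$. A fact on either side of $\reach$ stands for its predicate. A predicate is \emph{stratifiable} if it cannot be reached from a cycle that contains a negative edge. Unlike \cite{HK26}, we include EDB predicates in the graph. They have no incoming edges, so this does not affect stratifiability.

\section{Static Filtering: Algorithm and Theorem}\label{sec_sf}

This section restates the method of \cite[Sections~3 and~6]{HK26} for programs with negation.

\paragraph*{Computing filters}
A \emph{filter formula} for a predicate $b$ is a filter expression $F$ whose arguments are markers $\#1,\#2,\ldots$ for the argument positions of $b$. We obtain $F[\vec{y}]$ by replacing each $\#i$ with $y_i$. For a filter expression $G$, let $\proj(G,b(\vec{y}))$ be the conjunction of all filter formulas $F$ for $b$ with $G\models F[\vec{y}]$, taken up to equivalence. Thus
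\begin{equation}\label{eq_proj}
G\models\proj(G,b(\vec{y}))[\vec{y}].
\end{equation}
Algorithm~\ref{alg_sf} computes a filter formula $\flt(p)$ for each IDB predicate $p$. The function $\rep$ picks a canonical representative of each class of equivalent formulas, and an empty disjunction is $\bot$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Filter computation for normal programs, after \cite{HK26}}\label{alg_sf}
\ForEach{IDB predicate $p$}{
  \lIf{$p$ is an output predicate}{$\flt(p):=\rep(\top)$}
  \uElseIf{$p$ is not stratifiable}{
    $\flt(p):=\rep\big(\bigvee\{\proj(G,p(\vec{y}))\mid \text{rule \eqref{eq_rule} in }P,\ p(\vec{y})\in B^-\}\big)$\label{l_init}\;
  }
  \lElse{$\flt(p):=\rep(\bot)$}
}
\Repeat{no filter changes}{
  \ForEach{rule \eqref{eq_rule} in $P$ and IDB atom $b(\vec{y})\in B\cup B^-$}{
    $\flt(b):=\rep\big(\flt(b)\vee\proj(\flt(h)[\vec{x}]\wedge G,\,b(\vec{y}))\big)$\label{l_update}\;
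  }
}
\end{algorithm}

Updates only weaken filters. With finitely many filter predicates, each predicate has finitely many filter formulas up to equivalence, so the algorithm terminates. Our results concern the filters returned by a terminating run. For EDB predicates $p$ we set $\flt(p)=\top$, a convention that is implicit in \cite{HK26}. The set of \emph{retained} facts is
\[
\cU=\{p(\vec{c})\mid \flt(p)[\vec{c}]\text{ holds}\}.
\]
It contains $\cD$ and all facts over output predicates.

\paragraph*{Rewriting and correctness}
A rewritten rule has to enforce the filter of its head, but may take the filters of its positive body atoms for granted.

\begin{definition}\label{def_adm}
For a rule \eqref{eq_rule} of $P$, let $F_+=\flt(h)[\vec{x}]\wedge G$ and $F_-=\bigwedge_{b(\vec{y})\in B}\flt(b)[\vec{y}]$. An \emph{admissible rewriting} of the rule replaces $G$ by a filter expression $\psi$ such that
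\[
F_+\models\psi\qquad\text{and}\qquad\psi\wedge F_-\models F_+ .
\]
An \emph{admissible rewriting} of $P$ is a program that consists of admissible rewritings of the rules of $P$, at least one for each rule.\footnote{Rules with $\psi=\bot$ may be deleted afterwards, which has no effect on stable models.}
\end{definition}

\begin{example}\label{ex_filters}
In Example~\ref{ex_run}, let $\mathit{out}$ be the only output predicate and equality with $\mathtt{a}$ the only filter predicate. No IDB predicate is stratifiable, and line~\ref{l_init} assigns $\top$ to $\mathit{on}$, $\mathit{off}$ and $r$. The loop changes $\flt(\mathit{cut})$ from $\bot$ to $\#1\doteq\mathtt{a}$. Moving $x\doteq\mathtt{a}$ from \eqref{r_out} to \eqref{r_cut} is therefore admissible.
\end{example}

The result we prove is the following, which is \cite[Theorem~22]{HK26}.

\begin{restatable}[Hanisch and Kr\"otzsch]{theorem}{thmMain}\label{thm_main}
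Let $P'$ be an admissible rewriting of $P$ for the filters returned by Algorithm~\ref{alg_sf}. Then $\cA\mapsto\cA\cap\cU$ is a bijection from $\sm(P,\cD)$ to $\sm(P',\cD)$.
\end{restatable}

Corresponding stable models thus have the same output facts. If $P$ has no negation, the theorem says that the least models $\cM$ of $P$ and $\cM'$ of $P'$ satisfy $\cM'=\cM\cap\cU$. This gives the correctness theorem for Datalog \cite[Theorem~5]{HK26}.

\section{Correctness through Proof Trees}\label{sec_trees}

Throughout this section, $P'$ is as in Theorem~\ref{thm_main}, and $Q$ is either $P$ or $P'$.

\paragraph*{From rules to steps}
A \emph{step} of $Q$ is a triple $\tuple{h(\vec{x})\sigma,B\sigma,B^-\sigma}$, where \eqref{eq_rule} is a rule of $Q$ and $G\sigma$ holds. A step does not record the filter expression, so $P$ and $P'$ can have steps in common. The loop of the algorithm, its initialisation, and admissibility each yield one property of steps.

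\begin{restatable}{lemma}{lemSteps}\label{lem_steps}
The following hold for every triple $s=\tuple{\alpha,S,N}$.
\begin{description}
\item[(C)] Closure: if $s$ is a step of $P$ and $\alpha\in\cU$, then $S\cup N\subseteq\cU$.
\item[(R)] Recursive negation: if $s$ is a step of $P$, $\beta\in N$ and $\alpha\reach\beta$, then $\beta\in\cU$.
\item[(A)] Agreement: if $S\subseteq\cU$, then $s$ is a step of $P'$ iff $s$ is a step of $P$ and $\alpha\in\cU$.
\end{description}
\end{restatable}

The rest of the argument uses only these properties and $\cD\subseteq\cU$.

\paragraph*{One equation per fact}
Steps can be combined into proofs without first deciding which negated atoms are true.

\begin{definition}
\emph{$Q$-trees} are defined inductively. Each $\alpha\in\cD$ is a $Q$-tree for $\alpha$, containing no steps. A step $\tuple{\alpha,S,N}$ of $Q$, with one $Q$-tree for each fact of $S$ as its subtrees, is a $Q$-tree for $\alpha$. The \emph{assumptions} of a tree are the members of the sets $N$ of its steps.
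\end{definition}

The next lemma is classical \cite{MNR90}; see also \cite[Proposition~3.1]{MR09}. We include its short proof.

\begin{restatable}{lemma}{lemEquations}\label{lem_eq}
A set of facts $\cA$ is in $\sm(Q,\cD)$ iff it satisfies, for every fact $\alpha$, the equation
\[
E^Q_\alpha:\qquad \alpha\in\cA\iff\text{some $Q$-tree for $\alpha$ has no assumption in $\cA$.}
\]
\end{restatable}

\paragraph*{Solving the equations}
Trees do not depend on $\cA$, so one comparison of the trees of $P$ and $P'$ serves for all stable models. Let the \emph{rank} $\rk(\alpha)$ be the number of predicates $p$ with $p\reach\alpha$. It is finite because $P$ is.

\begin{restatable}{lemma}{lemTrees}\label{lem_trees}
\textup{(a)} The $P'$-trees are exactly the $P$-trees for facts in $\cU$, and all their assumptions are in $\cU$.
\textup{(b)} If $\beta\notin\cU$ is an assumption of a $P$-tree for $\alpha$, then $\rk(\beta)<\rk(\alpha)$.
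\end{restatable}

Theorem~\ref{thm_main} follows. By (a), the equations $E^P_\alpha$ with $\alpha\in\cU$ say that $\cA\cap\cU$ is a stable model of $P'$. By (b), those with $\alpha\notin\cU$ define $\cA\setminus\cU$ from $\cA\cap\cU$ by recursion on rank.

\section{Tighter Filters for Nonrecursive Negation}\label{sec_tight}

Property (R) concerns only negative edges that lie \emph{on} a cycle. Line~\ref{l_init} does more: it treats every negated occurrence of every predicate that is \emph{reachable from} a cycle with a negative edge. The proof therefore applies to a larger class of filters.

\begin{restatable}{theorem}{thmGeneral}\label{thm_general}
Consider any filter formulas $\flt(p)$, with $\flt(p)=\top$ for EDB predicates, such that each rule \eqref{eq_rule} of $P$ satisfies
\begin{description}
\item[(i)] $\flt(h)[\vec{x}]\wedge G\models\flt(b)[\vec{y}]$ for all $b(\vec{y})\in B\cup B^-$, and
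\item[(ii)] $G\models\flt(b)[\vec{y}]$ for all $b(\vec{y})\in B^-$ with $h\reach b$.
\end{description}
If $\cU$ is the set of retained facts and $P'$ an admissible rewriting for these filters, then $\cA\mapsto\cA\cap\cU$ is a bijection from $\sm(P,\cD)$ to $\sm(P',\cD)$.
\end{restatable}

\begin{restatable}{corollary}{corTight}\label{cor_tight}
Theorem~\ref{thm_main} remains true if the disjunction in line~\ref{l_init} is restricted to rules whose head predicate $h$ satisfies $h\reach p$. Each filter returned by this variant entails the corresponding filter returned by Algorithm~\ref{alg_sf}.
\end{restatable}

\begin{example}
In Example~\ref{ex_run}, the negation in rule \eqref{r_cut} is not recursive. The variant initialises $\flt(r)$ with $\bot$ and returns $\#1\doteq\mathtt{a}$, where Example~\ref{ex_filters} had $\top$. We may now also add $x\doteq\mathtt{a}$ to rule \eqref{r_base}. On a graph with $n$ vertices, a stable model then has at most $n$ facts for $r$, instead of up to $n^2$. The recursion of Section~\ref{sec_trees} restores the missing facts, first for $r$ (rank $5$) and then for $\mathit{cut}$ (rank $6$).
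\end{example}

Condition (ii) cannot be dropped, even for cycles with an even number of negative edges. Let $P$ consist of rules \eqref{r_on} and \eqref{r_off}, and let $\cD$ contain a single $v$-fact. The filters $\flt(\mathit{on})=\flt(\mathit{off})=\bot$ satisfy (i) and allow both rules to be deleted. This leaves one stable model where $P$ had two.

\section{Related work}\label{sec_related}

\paragraph*{Comparison with the original proof}
The algorithm, admissibility and Theorem~\ref{thm_main} are due to Hanisch and Kr\"otzsch \cite{HK26}, whose proof is the only earlier one we know. To extend a stable model of $P'$, they divide $P$ into strata and an unstratified remainder, and build a sequence of least models of reducts. They verify minimality of the result in three cases with eight subcases, and prove uniqueness by a further induction. The converse direction has its own closure and minimality arguments. In our proof, least models occur only in Lemma~\ref{lem_eq}, the program is never divided, and one recursion gives both existence and uniqueness.

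For Datalog, they remark after their Theorem~7 that proof trees of the rewriting correspond to proof trees of the original program, as a consequence of their correctness proof. Lemma~\ref{lem_trees}(a) proves such a correspondence directly, with negation, and we derive correctness from it. Ivliev, Kr\"otzsch and Marx \cite{IKM26} also consider filter propagation on the level of proof trees, in order to recover explanations in Datalog without negation.

\paragraph*{Comparison with proof-theoretic accounts of stable models}
Our trees and assumptions are a version of the \emph{proof schemes} and \emph{supports} of Marek, Nerode and Remmel \cite{MNR90}. The equations $E^Q_\alpha$ are the \emph{defining equations} of Marek and Remmel \cite{MR09}, who also note that they determine a unique model for stratified programs. The fixpoint completion of Dung and Kanchanasut \cite{DK89} is closely related. Our contribution is the way in which static filtering separates these equations, together with the weaker condition (ii).

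\paragraph*{Comparison with splitting and stratification}
If steps are read as ground rules, then (C) says that $\cU$ is a \emph{splitting set} in the sense of Lifschitz and Turner \cite{LT94}. By (R), rank is a \emph{stratification} \cite{ABW88} of the steps that derive facts outside $\cU$, once the facts of $\cU$ are evaluated. These two classical ideas underlie our argument, and they suggest another proof, by the splitting set theorem and the uniqueness of stable models for stratified programs \cite{GL88}.

That proof would need a third ingredient, because $P'$ need not be the lower part of the split. For instance, rule \eqref{r_out} has more steps after rewriting than before. One would still have to show that such extra steps are never used, which is the induction in Lemma~\ref{lem_trees}(a). Once this induction is done on trees, neither of the two theorems is needed.

\paragraph*{Comparison with magic sets}
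Faber, Greco and Leone \cite{FGL07} also isolate a relevant part of a program with unstratified negation, in their correctness proof for magic sets. Their rewriting preserves brave and cautious query answers for consistent programs. Theorem~\ref{thm_main} gives a bijection of stable models and does not assume consistency.

\section{Conclusions}

The correctness of static filtering for normal programs rests on two observations. The rewriting has exactly the proof trees of the retained facts, and no discarded fact is negated recursively. Given these, the bijection of stable models can be read off the defining equations. The same proof covers Datalog, and it reduces the verification of other ways of computing filters to the two rule-by-rule conditions of Theorem~\ref{thm_general}.

Lemma~\ref{lem_eq} depends on reducts having least models. Disjunctive rules and aggregates, which are outside the scope of Theorem~\ref{thm_main}, are therefore left for future work.

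\appendix

\section{Proofs for Sections~\ref{sec_sf} and~\ref{sec_trees}}

\lemSteps*
\begin{proof}
Consider a rule \eqref{eq_rule} of $P$ and a mapping $\sigma$ with $s=\tuple{h(\vec{x})\sigma,B\sigma,B^-\sigma}$. For (C) and (R), we may choose them such that $G\sigma$ holds.

(C) Updates only weaken filters, and the last round of the loop changes nothing. By line~\ref{l_update} and \eqref{eq_proj}, the returned filters therefore satisfy $\flt(h)[\vec{x}]\wedge G\models\flt(b)[\vec{y}]$ for all IDB atoms $b(\vec{y})\in B\cup B^-$. For EDB atoms this is trivial. Since $\alpha\in\cU$, the left side holds under $\sigma$, so $b(\vec{y})\sigma\in\cU$.

(R) Let $\beta=b(\vec{y})\sigma$ with $b(\vec{y})\in B^-$. As $h\reach b$, the negative edge $b\to h$ lies on a cycle, so $b$ is IDB and not stratifiable. Its initial filter is thus equivalent to $\top$ or given by line~\ref{l_init}. In both cases $G\models\flt(b)[\vec{y}]$, and weakening $\flt(b)$ preserves this. Hence $\beta\in\cU$.

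(A) Let $\psi$ replace $G$ in an admissible rewriting of the rule. Since $S\subseteq\cU$, the expression $F_-\sigma$ holds. By Definition~\ref{def_adm}, $\psi\sigma$ then holds iff $F_+\sigma$ holds, that is, iff $G\sigma$ holds and $\alpha\in\cU$. The claim follows because every rule of $P'$ rewrites a rule of $P$, and every rule of $P$ has a rewriting in $P'$.
\end{proof}

\lemEquations*
\begin{proof}
Let $\cM$ be the set of facts that have a $Q$-tree with no assumption in $\cA$. By the definition of trees, $\cM$ contains $\cD$ and is closed under $Q^{\cA}$. By induction on trees, $\cM$ is contained in every set with these two properties. So $\cA$ is stable iff $\cA=\cM$.
\end{proof}

\lemTrees*
\begin{proof}
(a) In a $P$-tree for a fact of $\cU$, apply (C) from the root downwards. This shows that all facts in all steps, including the assumptions, are in $\cU$. By (A), every step is a step of $P'$. Conversely, in a $P'$-tree, start from $\cD\subseteq\cU$ and apply (A) from the leaves upwards. Each step $\tuple{\gamma,S,N}$ has $S\subseteq\cU$ by induction, so it is a step of $P$ and $\gamma\in\cU$.

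(b) Let $\tuple{\gamma,S,N}$ be a step of the tree with $\beta\in N$. This step and the path from it to the root give $\beta\reach\gamma\reach\alpha$. Every predicate counted in $\rk(\beta)$ is therefore counted in $\rk(\alpha)$. The predicate of $\alpha$ is counted only in the latter, since $\alpha\reach\beta$ would imply $\gamma\reach\beta$, and hence $\beta\in\cU$ by (R).
\end{proof}

\thmMain*
\begin{proof}
By Lemma~\ref{lem_trees}(a), facts outside $\cU$ have no $P'$-tree. By Lemma~\ref{lem_eq}, the stable models of $P'$ are therefore the subsets of $\cU$ that satisfy $E^{P'}_\alpha$ for all $\alpha\in\cU$. For these $\alpha$, Lemma~\ref{lem_trees}(a) also shows that $E^{P'}_\alpha$ and $E^P_\alpha$ are the same equation, and that it depends only on $\cA\cap\cU$. Lemma~\ref{lem_eq} for $P$ now gives, for every set of facts $\cA$,
\[
\cA\in\sm(P,\cD)\iff
\cA\cap\cU\in\sm(P',\cD)\ \text{ and }\ \cA\text{ satisfies $E^P_\alpha$ for all $\alpha\notin\cU$.}
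\]
In particular, $\cA\mapsto\cA\cap\cU$ maps $\sm(P,\cD)$ into $\sm(P',\cD)$.

Fix $\cA'\in\sm(P',\cD)$. By Lemma~\ref{lem_trees}(b), the right side of $E^P_\alpha$ depends only on $\cA\cap\cU$ and on the members of $\cA$ of rank below $\rk(\alpha)$. Once $\cA\cap\cU=\cA'$ is prescribed, the equations $E^P_\alpha$ with $\alpha\notin\cU$ thus define whether $\alpha\in\cA$ by recursion on the natural number $\rk(\alpha)$. They have exactly one solution, so $\cA'$ has exactly one preimage.
\end{proof}

\section{Proofs for Section~\ref{sec_tight}}

\thmGeneral*
\begin{proof}
We have $\cD\subseteq\cU$, since EDB predicates have the filter $\top$. Evaluating (i) and (ii) under the mapping $\sigma$ of a step gives (C) and (R). The proof of (A) uses only Definition~\ref{def_adm}. The proofs of Lemma~\ref{lem_trees} and Theorem~\ref{thm_main} use no other property of the filters.
\end{proof}

\corTight*
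\begin{proof}
If a rule with head predicate $h$ has $b(\vec{y})\in B^-$ and $h\reach b$, then $b$ is IDB and not stratifiable. The restricted initialisation thus establishes (ii) by \eqref{eq_proj}, and updates preserve it. The last round of the loop gives (i), as in the proof of (C). So Theorem~\ref{thm_general} applies.

Now let $\flt$ denote the filters returned by Algorithm~\ref{alg_sf}, and $\flt'$ the current filters during a run of the variant. We show by induction on the run that $\flt'(p)$ entails $\flt(p)$ for all $p$. This is true initially, because the variant only omits disjuncts and Algorithm~\ref{alg_sf} only weakens its filters. At an update for an atom $b(\vec{y})$, we have
\[
\flt'(h)[\vec{x}]\wedge G\ \models\ \flt(h)[\vec{x}]\wedge G\ \models\ \flt(b)[\vec{y}].
\]
By the definition of $\proj$, the disjunct added to $\flt'(b)$ therefore entails $\flt(b)$.
\end{proof}

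\end{document}
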